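\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,booktabs,algorithm,algorithmic,hyperref}
\newcommand{\R}{\mathbb{R}}\newcommand{\E}{\mathbb{E}}\newcommand{\PP}{\mathbb{P}}
\newcommand{\cX}{\mathcal{X}}\newcommand{\cW}{\mathcal{W}}\newcommand{\cU}{\mathcal{U}}\newcommand{\cG}{\mathcal{G}}
\newcommand{\dist}{\operatorname{dist}}\newcommand{\eps}{\varepsilon}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{proposition}[theorem]{Proposition}
\theoremstyle{definition}\newtheorem{assumption}[theorem]{Assumption}
\theoremstyle{remark}\newtheorem{remark}[theorem]{Remark}

\title{Global Optimization with Parametric Function Approximation:\\ Removing Strong Convexity from the Leading Regret Term}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
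\maketitle

\begin{abstract}
We study the maximization, from $T$ noisy evaluations, of a function in a known smooth family with $d$ parameters. Liu and Wang (2023) proved a cumulative regret of $\tilde O(d^2\sqrt T/\mu)$, where $\mu$ is the local strong convexity constant of a regression loss. They asked whether $\mu$ can be confined to a term that does not grow with $T$. We show that it can when the Hessians of the family are equicontinuous. Our algorithm has regret $O(d^{3/2}\sqrt T)+B$, with neither $\mu$ nor a logarithm in the first term and with $B$ independent of $T$. For Lipschitz Hessians, $B$ grows like $\mu^{-3}$, and this exponent is optimal. If the Hessians are only bounded, the answer is negative and the optimal rate is $\mu^{-d/(2d+4)}\sqrt T$. More generally, we find the minimax regret for every order of smoothness and of growth of the loss, up to factors polynomial in $d$ and $\log T$. For analytic families, including sigmoid networks, our upper bound holds at almost every parameter with no assumption on the loss.
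\end{abstract}

\section{Introduction}
This paper is about the problem
\[
\max_{x\in\cX}f(x),
\]
where the unknown objective $f$ need not be concave, or even continuous. Hyperparameter tuning and material design are typical examples. In round $t$ the learner queries a point $x_t$ and sees
\[
y_t=f(x_t)+\eta_t .
\]
Given $x_t$ and the past, the noise $\eta_t$ has mean zero and is $\sigma$-sub-Gaussian, with $\sigma>0$. Writing $f^*=\sup_{\cX}f$, we measure performance by the cumulative regret
\[
R_T=\sum_{t=1}^T\bigl(f^*-f(x_t)\bigr).
\]

Nonparametric models of $f$ give regret that deteriorates quickly with the dimension of $\cX$. Liu and Wang \cite{LW} assume instead that $f$ belongs to a family $\{f_w\}$ that is smooth in a parameter $w\in\R^d$. Their algorithm, GO-UCB, spends $\sqrt T$ random queries on estimating $w$ and then acts optimistically on a linearization of the model. For large $T$ its regret is $\tilde O(d^2\sqrt T/\mu)$. Here $\mu$ is the curvature of the expected square loss under random queries. It is small whenever random queries barely detect some direction of the parameter space. Their paper ends by asking for a bound in which $\mu$ appears only in a term independent of $T$.

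The obstacle is a coincidence of scales. After $\sqrt T$ random queries the parameter is known to within $r\approx\mu^{-1/2}T^{-1/4}$. A linearization has error $r^2\approx1/(\mu\sqrt T)$, which adds up to $\sqrt T/\mu$. A quadratic expansion has error $o(r^2)$, which adds up to $o(\sqrt T)$. It therefore suffices to optimize a quadratic surrogate at a cost that does not involve $\mu$.

\paragraph{GO-TE Algorithm.} Our algorithm, \emph{Global Optimization by Taylor Elimination}, keeps the two-phase design of GO-UCB and replaces the second phase.

\begin{center}\fbox{\parbox{0.9\textwidth}{The \emph{GO-TE} framework:
\begin{itemize}
\item Phase I: Fit a parameter $\hat w_0$ to $n$ random queries.
\item Phase II: Expand the model to order $q$ at $\hat w_0$. Repeatedly fit this polynomial and discard the points that it shows to be poor.
\end{itemize}}}\end{center}

\paragraph{Contributions.} Let $s$ be the order of smoothness of the model and $p$ the order of growth of the loss. The setting of \cite{LW} has $s=p=2$.
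\begin{enumerate}
\item We prove $R_T\le O(\sigma d^{3/2}\sqrt T)+B$, with $B$ independent of $T$, under the assumptions of \cite{LW} and equicontinuity of the Hessians. When $s>p$ we also bound the additive term, by $\mu^{-s/(s-p)}$ in its dependence on $\mu$, up to logarithms (Theorem~\ref{thm:main}).
\item We determine the minimax regret as a function of $(T,\mu,s,p)$, up to factors polynomial in $d$ and $\log T$ (Theorem~\ref{thm:minimax}). A leading term $\sqrt T$ with a coefficient free of $\mu$ is possible exactly when $s>p$, and the exponent $s/(s-p)$ is optimal. Under the unchanged assumptions of \cite{LW}, the factor $1/\mu$ improves to $\mu^{-d/(2d+4)}$ and no further.
\item For analytic models we remove the geometric assumption at almost every parameter (Corollary~\ref{cor:analytic}). This covers the sigmoid architecture used in the experiments of \cite{LW}, for which their assumption fails at almost every parameter.
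\end{enumerate}

\paragraph{Technical novelties.} We use several known tools, credited in Section~\ref{sec:rw}. Three points are specific to this problem.
\begin{enumerate}
\item Phase I serves only to make the Taylor remainder negligible. The confidence widths of Phase II do not use the accuracy of $\hat w_0$. Hence the algorithm need not know $\mu$, and $\hat w_0$ may be close to any parameter that represents $f$.
\item The leading term must be free of logarithms, since $\sqrt T/\mu\le\sqrt T\log T+e^{1/\mu}$ holds trivially. We bound the complexity of the surrogate by counting sign patterns. This count depends neither on the scale of the problem nor on the conditioning of the design.
\item When $s\le p$, the region that Phase I leaves undetermined can hide a nonparametric problem in the \emph{parameter}. Matching the size of this region to the regret budget gives both bounds in Theorem~\ref{thm:minimax}.
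\end{enumerate}

\section{Related Work}\label{sec:rw}
Gaussian process methods such as GP-UCB \cite{SKKS} are the usual approach to noisy global optimization. For objectives that are $s$-H\"older in a $d$-dimensional input, Liu, Wang and Singh \cite{LWS} obtain regret $\tilde O(T^{(d+s)/(d+2s)})$ by running local polynomial learners under a master algorithm. The upper bound in Theorem~\ref{thm:minimax} uses this architecture in the parameter space, and assumes no regularity in $x$.

The closest work is \cite{LW}, which adapts the linear bandit analysis of \cite{APS}. It has been extended to federated learning \cite{LLW} and to quantum oracles \cite{SGL}. Both extensions expand the model at the fixed point $\hat w_0$, as we do, but only to first order. The leading term in \cite{LLW} has coefficient $d^3/\mu^2$. Bounds based on the eluder dimension \cite{RV} need no growth condition, but smooth parametric families can be statistically intractable without further assumptions \cite{DYM}. For logistic bandits, Faury et al.\ \cite{FACF} moved a conditioning constant to a lower-order term by using self-concordance of the link function.

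Phase II is a form of phased elimination. Its tolerance of misspecification is due to Lattimore, Szepesv\'ari and Weisz \cite{LSW}, and a logarithm-free analysis for linear bandits appears in \cite{AE}. A model that is quadratic in $w$ is a rank-one matrix bandit, and the rate $\tilde O(d^{3/2}\sqrt T)$ is known for such problems \cite{JWWN,LMT}. Our design lemma uses the exchange argument for volumetric spanners \cite{BMV}. Our entropy bound combines Warren's theorem \cite{War} with Dudley's random separation argument \cite{Dud}. We combine several learners by the elimination test of \cite{PDGB}. The lower bounds use the change of measure of \cite{ACFS}, together with informative but costly actions as in \cite{HLW}.

\section{Preliminaries}
\subsection{Notations}
The learner knows the \emph{model}: the domain $\cX$, the family $\{f_w:w\in\cW\}$, and an exploration distribution $\cU$ on $\cX$, such as the uniform one. Following \cite{LW}, we write $f_x(w)=f_w(x)$ and take all derivatives in $w$. The Taylor polynomial of $f_x$ of degree $q$ at $z$ is $P^q_{x,z}$. Let
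\[
L(w)=\E_{x\sim\cU}\bigl(f_w(x)-f(x)\bigr)^2,\qquad \cW^*=\{w\in\cW:f_w=f\}.
\]
Unmarked norms are Euclidean, $\delta\in(0,1)$ is a failure probability, and $T$ counts the queries of both phases. The letter $C$ denotes universal constants, while $c_s$ and $C_s$ depend only on $s$. The symbol $\tilde O$ hides logarithms and the regularity constants of the model and noise. The symbol $O^*$ hides factors depending on the constants $F,\sigma,H,s,p$, and powers of logarithms of $d,C_g,1/\mu,1/\kappa,1/\delta$. \emph{It hides nothing that depends on $T$.} All selections are assumed measurable.

\subsection{Assumptions}
\begin{assumption}[Realizability]\label{a:real}
The set $\cW\subset[0,1]^d$ is compact and convex, and $f=f_{w^*}$ for some $w^*\in\cW$.
\end{assumption}
Convexity is implicit in the Taylor expansions of \cite{LW}.

\begin{assumption}[Smoothness of order $s>1$]\label{a:smooth}
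Let $q=\lceil s\rceil-1$. Each $f_x$ is $q$ times differentiable, and for all $x\in\cX$ and $w,z\in\cW$,
\[
|f_x(w)|\le F,\qquad\|\nabla f_x(w)\|\le C_g,\qquad|f_x(w)-P^q_{x,z}(w)|\le H\|w-z\|^s .
\]
\end{assumption}
The bound $\|\nabla^2f_x\|_{\rm op}\le C_h$ assumed in \cite{LW} gives $s=2$ and $H=C_h/2$. Lipschitz Hessians give $s=3$ and $q=2$.

\begin{assumption}[Growth of order $p\ge2$]\label{a:growth}
There are $\mu>0$ and $\kappa\in(0,\infty]$ such that
\[
L(w)\ge\min\Bigl\{\frac\mu2\dist(w,\cW^*)^p,\ \kappa\Bigr\}\qquad\text{for all }w\in\cW .
\]
\end{assumption}
Liu and Wang assume $L(w)\ge\min\{\frac\mu2\|w-w^*\|^2,\frac\tau2\|w-w^*\|^\gamma\}$ with $0<\gamma<2$. This implies Assumption~\ref{a:growth} with $p=2$, $\cW^*=\{w^*\}$ and $\kappa=\frac\mu2(\tau/\mu)^{2/(2-\gamma)}$. They also assume local self-concordance of $L$, which we do not need.

\section{Main Results}
We describe GO-TE in Section~\ref{sec:alg}, bound its regret in Section~\ref{sec:upper}, and discuss optimality in Section~\ref{sec:minimax}.

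\subsection{Algorithm}\label{sec:alg}
For an order $q\ge1$, put
\[
D=\binom{d+q}{q},\qquad\Lambda=\min\{d\log(2q),\log|\cX|\}+\log\frac2\delta,\qquad A=\sigma\sqrt{D\Lambda}.
\]
Phase I performs least squares on a grid. Let $F_\sigma=F+\sigma$ and $k_n=\lceil C_g\sqrt{dn}/F_\sigma\rceil$. Divide $[0,1]^d$ into $k_n^d$ equal cubes. The grid $\cW_n$ contains one point of $\cW$ from each cube that meets $\cW$.

Phase II takes a center $z\in\cW$ and works with the surrogate class
\[
\cG_z=\{x\mapsto P^q_{x,z}(w):w\in\cW\}.
\]
Under our hypotheses these functions are bounded. Their span $V_z$ has dimension at most $D$, the number of Taylor coefficients. A \emph{design} for a set $S\subset\cX$ is a list $a_1,\dots,a_{2D}\in S$ such that
\begin{equation}\label{eq:design}
\sup_{x\in S}g(x)^2\le3\sum_{i=1}^{2D}g(a_i)^2\qquad\text{for all }g\in V_z .
\end{equation}
Every nonempty $S$ has one (Lemma~\ref{lem:design}). The length and the confidence width of epoch $\ell$ are
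\[
m_\ell=2D\,2^\ell,\qquad b_\ell=C_0\sigma\sqrt{2^{-\ell}\bigl(\Lambda+\log(T/m_\ell)\bigr)},
\]
where $C_0\ge5$ is a large universal constant. The width is used only in completed epochs, so only when $m_\ell\le T$.

\begin{algorithm}[h]
\caption{GO-TE (halt as soon as $T$ queries have been made)}
\textbf{Input:} horizon $T$, exploration length $n$, order $q$, and $\delta,\sigma,F,C_g$.\\
\textbf{Phase I} (Random exploration)
\begin{algorithmic}[1]
\STATE Query $x_1,\dots,x_n$, drawn independently from $\cU$.
\STATE Let $\hat w_0$ minimize $\sum_{j\le n}(f_w(x_j)-y_j)^2$ over $w\in\cW_n$.
\end{algorithmic}
\textbf{Phase II} (Taylor elimination, with center $z=\hat w_0$ and $\cX_0=\cX$)
\begin{algorithmic}[1]
\FOR{$\ell=0,1,2,\dots$}
\STATE Choose a design $a_1,\dots,a_{2D}$ for $\cX_\ell$.
\STATE Query each $a_i$ exactly $2^\ell$ times, and let $\bar y_i$ be the average response.
\STATE Let $\hat g_\ell$ minimize $\sum_i(g(a_i)-\bar y_i)^2$ over $\cG_z$, or over $V_z$ if $\log|\cX|<d\log(2q)$.
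\STATE Set $\cX_{\ell+1}=\{x\in\cX_\ell:\hat g_\ell(x)\ge\sup_{\cX_\ell}\hat g_\ell-5b_\ell\}$.
\ENDFOR
\end{algorithmic}
\end{algorithm}

Like GO-UCB, the algorithm solves nonconvex problems over $\cX$ and $\cW$. Our results concern regret, and we make no claim about running time.

\subsection{Regret Upper Bound}\label{sec:upper}
\begin{theorem}[Cumulative regret of GO-TE]\label{thm:main}
Let Assumptions~\ref{a:real}--\ref{a:growth} hold, and run GO-TE with $n=\lceil A\sqrt T/F\rceil$. In either case below, for every $T\ge1$, with probability at least $1-\delta$,
\[
R_T\le C\sigma\sqrt{D\Lambda T}+B,
\]
where $C$ is universal and $B<\infty$ does not depend on $T$.
\begin{enumerate}
\item[(a)] $p<s\le2p$ and $q=\lceil s\rceil-1$. In this case
\[
B=O^*\bigl(D+\kappa^{-2}+d\,\mu^{-s/(s-p)}\bigr).
\]
\item[(b)] $s=p=2$, $\cW^*=\{w^*\}$, the algorithm uses $q=2$, and the Hessians exist and are equicontinuous:
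\[
\omega(r):=\sup_{x\in\cX}\ \sup_{\|w-w'\|\le r}\|\nabla^2f_x(w)-\nabla^2f_x(w')\|_{\rm op}\to0\quad\text{as }r\to0 .
\]
\end{enumerate}
\end{theorem}

For example, quadratic growth and Lipschitz Hessians give
\begin{equation}\label{eq:headline}
R_T\le C\sigma d\sqrt{\bigl(d+\log(1/\delta)\bigr)T}+O^*\bigl(d^2+\kappa^{-2}+d\mu^{-3}\bigr).
\end{equation}

\begin{remark}[Comparison with GO-UCB]
Case (b) adds only equicontinuity to the hypotheses of \cite{LW}. It holds whenever $\cX$ is compact and $\nabla^2f_x(w)$ is jointly continuous. The gain is polynomial in $d$ even for the best conditioned models. Indeed, at an interior $w^*$ we have $\mu d\le\operatorname{tr}\nabla^2L(w^*)\le2C_g^2$, so the coefficient $d^2/\mu$ of GO-UCB is at least $d^3/(2C_g^2)$.
\end{remark}

\begin{remark}[Choice of $n$]
The algorithm in Theorem~\ref{thm:main} does not use $\mu$, $\kappa$ or $H$. If these are known, the bound in (a) is also attainable for $s>2p$; see Appendix~\ref{app:main}.
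\end{remark}

\begin{remark}[Choice of $q$]
For $s=p=2$, one can take $q=1$ and $n$ of order $d^{3/4}\sqrt{T/\mu}+d/\kappa$, up to logarithms. Inequality \eqref{eq:master} below then gives $\tilde O(d\sqrt T+d^{3/4}\sqrt{T/\mu}+d/\kappa)$. This is what a direct combination of \cite{LW} and \cite{LSW} yields. It improves on GO-UCB but leaves $\mu$ in the leading term.
\end{remark}

Exchanging two hidden units in one layer of a network does not change its output. So $\cW^*$ is almost never a single point, and the growth condition of \cite{LW} fails. Assumption~\ref{a:growth}, in contrast, holds automatically.

\begin{corollary}[Analytic models]\label{cor:analytic}
Let $\cW=[0,1]^d$, let $\cX\subset\R^{d_x}$ be compact and equal to the support of $\cU$, and let $(x,w)\mapsto f_x(w)$ be real analytic near $\cX\times\cW$. Let $f=f_{w^*}$.
\begin{enumerate}
\item[(a)] For Lebesgue almost every $w^*$, GO-TE with $q=2$ satisfies \eqref{eq:headline} for some $\mu,\kappa>0$ depending on $w^*$.
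\item[(b)] For every $w^*$ there is $q_0$ such that GO-TE with any $q\ge q_0$ has $R_T\le C\sigma\sqrt{D\Lambda T}+B$ with probability at least $1-\delta$, where $B$ does not depend on $T$.
\end{enumerate}
\end{corollary}

\subsection{Minimax Regret}\label{sec:minimax}
Normalize $F=C_g=H=\sigma=1$ and take $\kappa=\infty$. Given $(d,s,p,\mu)$, call $R$ \emph{achievable} if every model satisfying Assumption~\ref{a:smooth} admits an algorithm with $\PP(R_T>R)\le1/5$ whenever Assumptions~\ref{a:real} and~\ref{a:growth} hold. Let $\mathfrak R_T$ be the infimum of the achievable $R$. Define
\[
\nu=p+\frac d2+\frac{pd}{2s},\qquad M_1=T^{\frac1{2s+d}},\qquad M_2=\Bigl(\mu^{-1}T^{\frac{p-s}{2s}}\Bigr)^{1/\nu},\qquad M=\max\{1,\min\{M_1,M_2\}\}.
\]

\begin{theorem}[Minimax regret]\label{thm:minimax}
For all $d,T\ge1$, $s>1$, $p\ge2$ and $0<\mu\le1/(2d)$,
\[
c_s\,d^{-s/2}\,M^{d/2}\sqrt T\ \le\ \mathfrak R_T\ \le\ \bigl(2d\log(2T)\bigr)^{C_s}\,M^{d/2}\sqrt T .
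\]
\end{theorem}

The problem is thus as hard as a bandit with $M^d$ unrelated arms.

\begin{corollary}[Optimal dependence on $\mu$]\label{cor:opt}
Fix $d,s,p$. Below, $c>0$ does not depend on $\mu$ or $T$.
\begin{enumerate}
\item[(a)] If $s<p$, then $\mathfrak R_T/\sqrt T$ grows polynomially in $T$.
\item[(b)] If $s=p$, then $\liminf_{T\to\infty}\mathfrak R_T/\sqrt T\ge c\,\mu^{-d/(2d+2p)}$. No bound $a\sqrt T+B(\mu)$ with $a$ independent of $\mu$ is possible.
\item[(c)] If $s>p$ and $\mathfrak R_T\le a\sqrt T+B(\mu)$ for all $T$ and $\mu$, then $B(\mu)\ge c\,\mu^{-s/(s-p)}$ for all small $\mu$.
\end{enumerate}
\end{corollary}

\begin{remark}[The original setting]
For $s=p=2$ and $T\ge\mu^{-(d+4)/(d+2)}$, the rate in Theorem~\ref{thm:minimax} is $\mu^{-d/(2d+4)}\sqrt T$. The hard instances have $C_h\le1$ and $L(w)=\frac\mu2\|w-w^*\|^2$, so they meet every assumption of \cite{LW}. The upper bound also holds for finite $\kappa$ once $T$ exceeds $(d/\kappa)^2$ by a logarithmic factor, a condition that \cite{LW} imposes too. It follows that the dependence of $B$ on $\omega$ in Theorem~\ref{thm:main}(b) cannot be removed.
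\end{remark}

On domains of size polynomial in $d$, the leading coefficient in Theorem~\ref{thm:main} for $q=2$ and constant $\delta$ is $O(d\sqrt{\log d})$. The standard one-hot instance for rank-one bandits shows that this is nearly optimal.

\begin{proposition}\label{prop:d}
Let $s>p=2$, $d\ge4$, $\mu\le4/d^3$ and $T\ge16d^2$. Then $\mathfrak R_T\ge d\sqrt T/5$, even among models with $|\cX|\le d^2$.
\end{proposition}

\section{Proof Overview}
The results rest on four lemmas. The first three follow the steps of the algorithm, and the last gives the lower bounds. Appendix~\ref{app:aux} collects the tools we use, and Appendix~\ref{app:proofs} contains the proofs.

\subsection{Regression Oracle Guarantee}
Phase I attains the usual fast rate for least squares, as in \cite{LW}. Theorem~\ref{thm:main}(b) also needs a version without $\log n$.

\begin{lemma}[Phase I]\label{lem:reg}
Let Assumptions~\ref{a:real}--\ref{a:growth} hold. Put $\iota=\log(16k_n/\delta)$ and $\lambda_n=64F_\sigma^2d\iota/n$.
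\begin{enumerate}
\item[(a)] If $\lambda_n<\kappa$, then $\dist(\hat w_0,\cW^*)\le(2\lambda_n/\mu)^{1/p}$ with probability at least $1-\delta/2$.
\item[(b)] If $p=2$ and $\cW^*=\{w^*\}$, there is $\rho$ independent of $n$ such that, for all large $n$, $\|\hat w_0-w^*\|\le\rho/\sqrt n$ with probability at least $1-\delta/2$.
\end{enumerate}
\end{lemma}

\subsection{Accuracy of the Surrogate}
Fix a center $z$, and suppose that some $g^\circ\in\cG_z$ has $\sup_{\cX}|g^\circ-f|\le\eps$. The algorithm does not know $\eps$.

\begin{lemma}[Accuracy of $\hat g_\ell$]\label{lem:acc}
With probability at least $1-\delta/2$, every completed epoch satisfies
\[
\sup_{\cX_\ell}|\hat g_\ell-g^\circ|\le b_\ell+5\sqrt D\,\eps .
\]
\end{lemma}

The width $b_\ell$ involves the number $d$ of parameters rather than the dimension $D$ of $V_z$. For $q=2$ this is the difference between a regret of $d^{3/2}\sqrt T$ and one of $d^2\sqrt T$.

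\subsection{Regret Analysis}
\begin{lemma}[Regret of Phase II]\label{lem:phase2}
On the event of Lemma~\ref{lem:acc}, for all $1\le t\le T$, the first $t$ queries of Phase II have regret at most
\[
4FD+C\sigma\sqrt{Dt\bigl(\Lambda+\log(T/t)\bigr)}+C\sqrt D\,\eps t\log(2T).
\]
The last term can be omitted if $\eps\le\sigma/\sqrt T$.
\end{lemma}

Let $q=\lceil s\rceil-1$, let $w^\circ$ be a point of $\cW^*$ nearest to $\hat w_0$, and take $g^\circ(x)=P^q_{x,\hat w_0}(w^\circ)$. If $\lambda_n<\kappa$, the three lemmas show that with probability at least $1-\delta$,
\begin{equation}\label{eq:master}
R_T\le2Fn+4FD+CA\sqrt T+C\sqrt D\,H\Bigl(\frac{2\lambda_n}\mu\Bigr)^{s/p}T\log(2T).
\end{equation}
Only the last term contains $\mu$. For $n\asymp\sqrt T$ and $s>p$ it is $o(\sqrt T)$, which leads to Theorem~\ref{thm:main}(a). For Theorem~\ref{thm:minimax} we shrink it further by using up to $M^d$ centers near $\hat w_0$.

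\subsection{Lower Bounds}
The hard domains consist of $K$ \emph{ordinary} points and some \emph{probes}. The probes provide the growth condition, but they are costly to query.

\begin{lemma}\label{lem:needle}
Let $K\ge4$, $\Delta>0$ and $\beta\le1/4$, and let the noise be standard Gaussian. Suppose that under the parameter $w_j$, $1\le j\le K$, the ordinary point $i$ has mean $\Delta\mathbf 1\{i=j\}$, and every probe has mean within $\beta$ of $-3/4$. If
\[
T\Delta^2/K+T\Delta\beta^2\le1,
\]
then every algorithm has $\PP(R_T\ge T\Delta/2)\ge1/4$ under some $w_j$.
\end{lemma}

\section{Conclusion}
The role of $\mu$ is decided by comparing the smoothness $s$ of the model with the growth order $p$ of the loss. For $s>p$, poor conditioning costs an additive $\mu^{-s/(s-p)}$. For $s=p$, it multiplies $\sqrt T$ by $\mu^{-d/(2d+2p)}$. For $s<p$, regret of order $\sqrt T$ is unattainable. The assumptions of GO-UCB lie on the boundary, and equicontinuity of the Hessians is enough to make the cost additive.

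We have not determined the best power of $d$ in the leading term for large domains, nor the polynomial and logarithmic factors in Theorem~\ref{thm:minimax}. We have run no experiments, and an efficient implementation of GO-TE is left for future work.

\appendix
\section{Notation Table}
\begin{center}
\begin{tabular}{ll}\toprule
Symbol & Meaning\\\midrule
$s,H,q$ & smoothness order, remainder constant, Taylor order\\
$p,\mu,\kappa$ & growth order, growth constant, level at which growth may stop\\
$\cW^*$ & parameters that represent $f$\\
$n,\hat w_0,\lambda_n$ & length, estimate and loss bound of Phase I\\
$\cG_z,V_z,D$ & surrogate class, its span, bound on the dimension of the span\\
$\Lambda,A$ & complexity term, leading coefficient $\sigma\sqrt{D\Lambda}$\\
$\cX_\ell,m_\ell,b_\ell$ & active set, length and width of epoch $\ell$\\
$\mathfrak R_T,M$ & minimax regret, effective number of cells per coordinate\\\bottomrule
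\end{tabular}
\end{center}

\section{Auxiliary Technical Lemmas}\label{app:aux}
\begin{lemma}[Warren \cite{War}]\label{lem:warren}
Any $m\ge d$ real polynomials of degree at most $q$ in $d$ variables realize at most $(4eqm/d)^d$ sign vectors in $\{-1,1\}^m$.
\end{lemma}

\begin{lemma}[Dudley's inequality; see {\cite[Section 8.1]{Ver}}]\label{lem:dudley}
Suppose $\E e^{\langle u,\xi\rangle}\le e^{v^2\|u\|^2/2}$ for all $u\in\R^k$. Let $S$ be a subset of the unit sphere with covering numbers $N(S,t)$. With probability at least $1-\delta$,
\[
\sup_{u\in S}|\langle u,\xi\rangle|\le Cv\Bigl(\int_0^2\sqrt{\log N(S,t)}\,dt+\sqrt{\log(2/\delta)}\Bigr).
\]
\end{lemma}

\begin{lemma}[\L ojasiewicz inequality; see {\cite[Section 6]{BM}}]\label{lem:loj}
Let $L$ be real analytic near $[0,1]^d$, with nonempty zero set $Z$ in $[0,1]^d$. There are $c,p>0$ such that $|L(w)|\ge c\dist(w,Z)^p$ on $[0,1]^d$.
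\end{lemma}

\begin{lemma}[Adapted from \cite{BMV}]\label{lem:design}
Every nonempty $S\subset\cX$ has a design.
\end{lemma}
\begin{proof}
We may assume that $V_z|_S\ne\{0\}$. Let $\phi:S\to\R^{D'}$, with $D'\le D$, list a basis of $V_z|_S$. Consider $\Sigma=\sum_{i\le2D}\phi(a_i)\phi(a_i)^\top$. The supremum of $\det\Sigma$ over all lists is positive, and it is finite because $\phi$ is bounded. Choose a list that attains at least half of it.

Write $h(x,x')=\phi(x)^\top\Sigma^{-1}\phi(x')$. Since $\sum_ih(a_i,a_i)=D'$, some $i$ has $h(a_i,a_i)\le1/2$. Replacing this $a_i$ by $x\in S$ multiplies the determinant by
\[
\bigl(1-h(a_i,a_i)\bigr)\bigl(1+h(x,x)\bigr)+h(a_i,x)^2\ \ge\ \tfrac12\bigl(1+h(x,x)\bigr).
\]
This factor is at most $2$, so $h(x,x)\le3$. The Cauchy--Schwarz inequality now gives \eqref{eq:design}.
\end{proof}

\begin{lemma}\label{lem:width}
Let $\psi:\R^d\to\R^k$ be a polynomial map of degree at most $q$, and let $\xi$ be as in Lemma~\ref{lem:dudley}. With probability at least $1-\delta$, for all $w$,
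\[
|\langle\psi(w),\xi\rangle|\le Cv\sqrt{d\log(2q)+\log(2/\delta)}\ \|\psi(w)\| .
\]
\end{lemma}
\begin{proof}
Let $S=\{\psi(w)/\|\psi(w)\|:\psi(w)\ne0\}$. Take $J\ge2$ points of $S$ at pairwise distance at least $t\in(0,1]$. A random hyperplane through the origin separates a given pair with probability at least $t/\pi$. Draw $m=\lceil2\pi t^{-1}\log J\rceil+d-1$ independent hyperplanes. Almost surely none contains any of the points. Some pair remains unseparated with probability at most $\binom J2e^{-mt/\pi}\le1/2$.

So there are normals $u_1,\dots,u_m$ for which the polynomials $\langle u_i,\psi(w)\rangle$ realize $J$ distinct sign vectors. With $y=d^{-1}\log J$, Lemma~\ref{lem:warren} gives
\[
y\le\log\bigl(4eq(1+2\pi y/t)\bigr)\le\log(8\pi eq/t)+\tfrac12(1+y).
\]
Hence $\log N(S,t)\le Cd\log(2q/t)$ for $t\le1$. Apply Lemma~\ref{lem:dudley}.
\end{proof}

\section{Missing Proofs}\label{app:proofs}
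\subsection{Regression Oracle Guarantee}
\begin{proof}[Proof of Lemma~\ref{lem:reg}]
Let $h_w=f_w-f$ and $\theta=1/(16F_\sigma^2)$. The estimate $\hat w_0$ minimizes $Z(w)=\sum_{j\le n}Z_j(w)$ over $\cW_n$, where $Z_j(w)=h_w(x_j)^2-2\eta_jh_w(x_j)$. Since $2\theta\sigma^2\le1/8$,
\[
\E\bigl[e^{\pm\theta Z_j(w)}\mid x_j,\text{past}\bigr]\le\exp\bigl((\pm1+\tfrac18)\theta h_w(x_j)^2\bigr).
\]
We have $\theta h_w^2\le1/4$, and $e^{-7u/8}\le1-u/2$ on $[0,1/4]$. Averaging over $x_j$ and iterating gives
\[
\E e^{-\theta Z(w)}\le e^{-\theta nL(w)/2}.
\]
The grid point $w'$ in the cube of $w^*$ has $|h_{w'}|\le F_\sigma/\sqrt n$, so $\E e^{\theta Z(w')}\le e$. Thus $\theta Z(\hat w_0)\le\theta Z(w')\le\log(4e/\delta)$ except with probability $\delta/4$. By Markov's inequality and a union bound, every $S\subset\cW_n$ satisfies
\begin{equation}\label{eq:erm}
\PP(\hat w_0\in S)\le\frac\delta4+\frac{4e}\delta\sum_{w\in S}e^{-\theta nL(w)/2}.
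\end{equation}

(a) Take $S=\{w\in\cW_n:L(w)>\lambda_n\}$. The sum is at most $k_n^de^{-2d\iota}\le(\delta/16)^2$. So $L(\hat w_0)\le\lambda_n<\kappa$ with probability at least $1-\delta/2$, and Assumption~\ref{a:growth} gives the claim.

(b) Take $S=\{w\in\cW_n:\|w-w^*\|>\rho/\sqrt n\}$ for an integer $\rho$. As $k_n/\sqrt n$ is bounded, at most $C'(j+1)^d$ grid points lie within $(j+1)/\sqrt n$ of $w^*$, where $C'$ depends on neither $n$ nor $j$. The sum in \eqref{eq:erm} is therefore at most
\[
k_n^de^{-\theta n\kappa/2}+C'\sum_{j\ge\rho}(j+1)^de^{-\theta\mu j^2/4}.
\]
The first term tends to zero with $n$. The second is the tail of a convergent series that does not involve $n$. For large $\rho$ and $n$, the right side of \eqref{eq:erm} is at most $\delta/2$.
\end{proof}

\subsection{Accuracy of the Surrogate}
\begin{proof}[Proof of Lemma~\ref{lem:acc}]
Give epoch $\ell$ the failure probability $\delta_\ell=\delta m_\ell/(4T)$. Over the epochs with $m_\ell\le T$, these sum to at most $\delta/2$.

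Condition on the history before epoch $\ell$, and write $g(a)=(g(a_i))_{i\le2D}$. Then $\bar y=g^\circ(a)+\zeta+\xi$, where $\|\zeta\|\le\sqrt{2D}\,\eps$. The averaged noise $\xi$ satisfies the hypothesis of Lemma~\ref{lem:dudley} with $v=\sigma2^{-\ell/2}$.

Suppose first that the fit is over $\cG_z$, and let $h=\hat g_\ell(a)-g^\circ(a)$. Comparing the fit with $g^\circ$ gives $\|h\|^2\le2\langle h,\zeta+\xi\rangle$. The vector $h$ is a value of the polynomial map $\psi(w)=(P^q_{a_i,z}(w)-g^\circ(a_i))_i$. By Lemma~\ref{lem:width}, with probability at least $1-\delta_\ell$,
\[
\|h\|\le2\sqrt{2D}\,\eps+C\sigma2^{-\ell/2}\sqrt{d\log(2q)+\log(2/\delta_\ell)} .
\]
By \eqref{eq:design}, $\sup_{\cX_\ell}|\hat g_\ell-g^\circ|\le\sqrt3\|h\|$. This proves the claim for large $C_0$, because $2\sqrt6<5$ and $\log(2/\delta_\ell)\le3\log(2/\delta)+\log(T/m_\ell)$.

Now suppose that the fit is over $V_z$. Then $\hat g_\ell(a)$ is the orthogonal projection of $\bar y$ onto $\{g(a):g\in V_z\}$. By \eqref{eq:design}, each $x\in\cX_\ell$ has a vector $u_x$ in this subspace with $\|u_x\|\le\sqrt3$ and $g(x)=\langle u_x,g(a)\rangle$ for all $g\in V_z$. Hence $\hat g_\ell(x)-g^\circ(x)=\langle u_x,\zeta+\xi\rangle$. By a union bound, with probability at least $1-\delta_\ell$, all these errors are at most
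\[
\sqrt{6D}\,\eps+\sigma\sqrt{6\cdot2^{-\ell}\log(2|\cX|/\delta_\ell)}
\]
in absolute value, which again proves the claim.
\end{proof}

\subsection{Regret Analysis}\label{app:main}
\begin{proof}[Proof of Lemma~\ref{lem:phase2}]
Let $\bar\eps=5\sqrt D\,\eps$ and $g_\ell^*=\sup_{\cX_\ell}g^\circ$. The set $\cX_{\ell+1}$ is nonempty because $b_\ell>0$. By Lemma~\ref{lem:acc},
\begin{equation}\label{eq:surv}
g^\circ(x)\ge g^*_\ell-7b_\ell-2\bar\eps\qquad\text{for all }x\in\cX_{\ell+1}.
\end{equation}
If $\bar\eps\le b_\ell$, every $x\in\cX_\ell$ with $g^\circ(x)\ge g_\ell^*-b_\ell$ survives, since
\[
\hat g_\ell(x)\ge g_\ell^*-3b_\ell\ge\sup_{\cX_\ell}\hat g_\ell-5b_\ell .
\]
In that case $g^*_{\ell+1}=g^*_\ell$. If $\bar\eps>b_\ell$, then \eqref{eq:surv} gives $g^*_{\ell+1}\ge g^*_\ell-9\bar\eps$. Also $g_0^*\ge f^*-\eps$. So every query in epoch $\ell+1$ has regret at most
\[
7b_\ell+2\bar\eps+2\eps+9\ell\bar\eps\le7b_\ell+C\bar\eps\log(2T).
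\]
If $\eps\le\sigma/\sqrt T$, then $b_\ell\ge C_0\sigma\sqrt{D/T}\ge\bar\eps$ in every completed epoch. The suprema $g_\ell^*$ then never decrease, and the regret per query is at most $10b_\ell$.

Epoch $0$ costs at most $4FD$. Epoch $\ell+1$ begins within the first $t$ queries only if $m_\ell\le t$. The lengths $m_\ell$ are geometric and $\Lambda\ge\log2$, so
\[
\sum_{m_\ell\le t}m_{\ell+1}b_\ell\le C\sigma\sqrt D\sum_{m_\ell\le t}\sqrt{m_\ell\Bigl(\Lambda+\log\frac Tt+\log\frac t{m_\ell}\Bigr)}\le C\sigma\sqrt{Dt\Bigl(\Lambda+\log\frac Tt\Bigr)} .\qedhere
\]
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
Phase I costs at most $2Fn\le2A\sqrt T+2F$. This settles the case $n\ge T$.

(a) Let $G=64F_\sigma^2Fd/A$, so that $\lambda_n\le G\iota/\sqrt T$. Since $s>2$, we have $q\ge2$ and $D\ge d^2/2$. Therefore
\begin{equation}\label{eq:consts}
G=O^*(1),\qquad\sqrt D/A=O^*(1),\qquad AG=O^*(d).
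\end{equation}
Note that $\iota$ grows only logarithmically in $T$.

If $\lambda_n\ge\kappa$, then $T\le(G\iota/\kappa)^2$. This forces $T=O^*(G^2/\kappa^2)$, and so $R_T\le2FT=O^*(\kappa^{-2})$.

Otherwise \eqref{eq:master} gives $R_T\le CA\sqrt T+6FD+\mathcal E(T)$, where
\[
\mathcal E(T)=A\alpha\,T^{1-\frac s{2p}}\,\iota^{s/p}\log(2T),\qquad\alpha=\frac{C\sqrt DH}A\Bigl(\frac{2G}\mu\Bigr)^{s/p}.
\]
If $\mathcal E(T)\le A\sqrt T$, we are done. If not, then $T^{(s-p)/(2p)}<\alpha\iota^{s/p}\log(2T)$, which forces $\sqrt T=O^*(\alpha^{p/(s-p)})$. Since $s\le2p$, the power of $T$ in $\mathcal E(T)$ is nonnegative. Substituting the bound on $T$ and using \eqref{eq:consts},
\[
\mathcal E(T)=O^*\bigl(A\alpha^{p/(s-p)}\bigr)=O^*\bigl(AG\cdot G^{p/(s-p)}\mu^{-s/(s-p)}\bigr)=O^*\bigl(d\mu^{-s/(s-p)}\bigr).
\]

(b) Convexity of $\cW$ makes $\omega$ subadditive, and hence finite. Taylor's theorem gives
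\[
|f_x(w)-P^2_{x,z}(w)|\le\tfrac12\,\omega(\|w-z\|)\,\|w-z\|^2 .
\]
In particular the functions in $\cG_z$ are bounded. On the event of Lemma~\ref{lem:reg}(b), the surrogate $g^\circ(x)=P^2_{x,\hat w_0}(w^*)$ has error at most
\[
\eps=\frac{\rho^2\,\omega(\rho/\sqrt n)}{2n}=o(T^{-1/2}).
\]
So there is $T_0$ such that, for $T\ge T_0$, Lemma~\ref{lem:reg}(b) applies and $\eps\le\sigma/\sqrt T$. Lemma~\ref{lem:phase2} then gives $R_T\le CA\sqrt T+6FD$. For $T<T_0$ we have $R_T\le2FT_0$. Take $B=6FD+2FT_0$.
\end{proof}

The condition $s\le2p$ was used only for small $T$. For any $s>p$, the proof of (a) gives a threshold $T_1$ beyond which $\lambda_n<\kappa$ and $\mathcal E(T)\le A\sqrt T$, with $A\sqrt{T_1}=O^*(d/\kappa+d\mu^{-s/(s-p)})$. A learner who knows $\mu,\kappa,H$ can run GO-TE with horizon $\max\{T,\lceil T_1\rceil\}$ and stop after $T$ queries. Since $d/\kappa\le D+\kappa^{-2}$, this attains the bound in (a).

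\subsection{Analytic Models}
\begin{proof}[Proof of Corollary~\ref{cor:analytic}]
By compactness, Assumption~\ref{a:smooth} holds for every $s$, and $L$ is analytic near $\cW$. Since $\cU$ has full support, the zero set of $L$ in $\cW$ is $\cW^*$.

(b) Lemma~\ref{lem:loj} gives Assumption~\ref{a:growth} for some exponent. As $\cW$ is bounded, it then holds for every larger exponent. For large $q$, apply Theorem~\ref{thm:main}(a) with $p=q$ and $s=q+1$.

(a) It suffices to prove Assumption~\ref{a:growth} with $p=2$ for almost every $w^*$. Let $\Omega\supset\cW$ be an open convex set on which all $f_x$ are analytic, and let
\[
k=\max_{w\in\Omega}\ \dim\operatorname{span}\{\nabla f_x(w):x\in\cX\}.
\]
If $k=0$, then $\cW^*=\cW$ and there is nothing to prove. Otherwise choose $x_1,\dots,x_k$ so that the Jacobian $\Psi'$ of $\Psi=(f_{x_1},\dots,f_{x_k})$ has rank $k$ somewhere. By analyticity it has rank $k$ almost everywhere, so preimages of null sets under $\Psi$ are null. By Sard's theorem, almost every $y\in\R^k$ is a regular value of the restriction of $\Psi$ to every relatively open face of the cube, the interior included. Hence, for almost every $w^*$, the point $y=\Psi(w^*)$ is such a value. Fix such a $w^*$.

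Let $w^\circ\in\cW^*$, so that $\Psi(w^\circ)=y$. There is a $k$-dimensional subspace $E$, parallel to the open face containing $w^\circ$, on which $\Psi'(w^\circ)$ is invertible. On a small ball around $w^\circ$, the implicit function theorem gives a smooth map $v$ into $E$ with
\[
v(w^\circ)=0,\qquad\Psi(w+v(w))=y .
\]
By maximality of $k$, near $w^\circ$ every $\nabla f_x$ lies in the row space of $\Psi'$. So $w\mapsto f_x(w+v(w))$ has zero derivative on a ball that does not depend on $x$, and equals $f(x)$ there. Moreover, $v$ changes only coordinates in which $w^\circ$ is strictly between $0$ and $1$. Therefore $w+v(w)\in\cW^*$ for all $w\in\cW$ near $w^\circ$.

The form $u\mapsto\E_{\cU}\langle\nabla f_x(w^\circ),u\rangle^2$ is positive definite on $E$. Indeed, for $u\ne0$ the integrand is continuous in $x$ and positive at some $x_i$. By uniform continuity of the gradients, there is $c>0$ such that
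\[
L(w)=\E_{\cU}\bigl(f_x(w)-f_x(w+v(w))\bigr)^2\ge c\|v(w)\|^2\ge c\dist(w,\cW^*)^2
\]
for all $w\in\cW$ near $w^\circ$. Finitely many such open neighborhoods cover the compact set $\cW^*$. On the rest of $\cW$, the loss $L$ is bounded below by some $\kappa>0$.
\end{proof}

\subsection{Minimax Regret}
Let $r_M=(M^{s+d/2}/\sqrt T)^{1/s}$. The definitions of $M_1$ and $M_2$ give
\begin{equation}\label{eq:rM}
\Bigl(\frac{r_M}M\Bigr)^s=\frac{M^{d/2}}{\sqrt T},\qquad r_M^s=\Bigl(\frac M{M_1}\Bigr)^{s+d/2},\qquad\mu\,r_M^p\,M^{d/2}\sqrt T=\Bigl(\frac M{M_2}\Bigr)^\nu .
\end{equation}
Also $M^d\le M_1^d\le T$.

\begin{proof}[Proof of the upper bound in Theorem~\ref{thm:minimax}]
\textbf{Step 1: Centers.} Take $\delta=1/10$ and $q=\lceil s\rceil-1$. Run Phase I with $n=\lceil M^{d/2}\sqrt T\rceil$, and let $r=\min\{1,(2\lambda_n/\mu)^{1/p}\}$. On the event of Lemma~\ref{lem:reg}(a), the cube $\hat w_0+[-r,r]^d$ meets $\cW^*$. Divide it into $\lfloor M\rfloor^d$ equal cubes, and choose a center in $\cW$ from each one that meets $\cW$. There are $N\le M^d$ centers. One of them, which we call \emph{good}, is within $4\sqrt d\,r/M$ of $\cW^*$. Its surrogate error is at most $\eps=(4\sqrt d\,r/M)^s$.

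We have $M\ge M_1$ or $M\ge M_2$. By \eqref{eq:rM}, the first case gives $r\le1\le r_M$, and the second gives $r^p\le Cd\iota/(\mu n)\le Cd\iota\,r_M^p$. As $p\ge2$, in both cases
\begin{equation}\label{eq:epsM}
\eps\le(Cd\sqrt\iota)^s\,M^{d/2}/\sqrt T .
\end{equation}

\textbf{Step 2: Combining the centers.} Start one copy of Phase II at each center. Proceed in sweeps, giving every remaining copy one query per sweep. Let $S_z(t)$ be the sum of the first $t$ responses seen by copy $z$. Define
\[
u(t)=C\Bigl(D+\sqrt{Dt(\Lambda+\log T)}+\sqrt D\,\eps t\log(2T)\Bigr),\qquad v(t)=\sqrt{2t\log(20T^2)} .
\]
After sweep $t$, discard each copy $z$ with $S_z(t)<\max_{z'}S_{z'}(t)-u(t)-2v(t)$. The maximum is over the copies that took part in the sweep.

The schedule is predictable, so the noise seen by each copy is conditionally $1$-sub-Gaussian. With probability at least $9/10$, the sum of the first $t$ noise terms of every copy has absolute value at most $v(t)$, for all $t\le T$. By Lemmas~\ref{lem:reg}--\ref{lem:phase2}, with probability at least $9/10$ a good copy exists and its first $t$ queries have regret at most $u(t)$, for all $t$. Assume both events.

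Every copy has $S_z(t)\le tf^*+v(t)$, and the good copy has $S_z(t)\ge tf^*-u(t)-v(t)$. So the good copy is never discarded. A copy that survives sweep $t$ then has $S_z(t)\ge tf^*-2u(t)-3v(t)$, and so its regret is at most $2u(t)+4v(t)$. Hence a copy that makes $t_z$ queries in total has regret at most $2u(t_z)+4v(t_z)+2$. Since $\sum_z\sqrt{t_z}\le\sqrt{NT}$,
\[
R_T\le2n+C\Bigl(DN+\sqrt{D(\Lambda+\log T)NT}+\sqrt D\,\eps T\log(2T)\Bigr).
\]
To finish, use $D\le(d+1)^q$, $N\le M^d\le M^{d/2}\sqrt T$ and \eqref{eq:epsM}.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:needle}]
Stop the algorithm when it selects a probe for the $\lceil T\Delta\rceil$-th time, before it sees the response. The stopped history contains at most $T\Delta$ probe responses. Let $N_j$ count its queries to the ordinary point $j$. Let $E_j$ be the event that the algorithm is not stopped and $N_j>T/2$. These events are disjoint. Under $w_j$, a probe has regret at least $\Delta+1/2$, and a wrong ordinary point has regret $\Delta$. So $R_T\ge T\Delta/2$ outside $E_j$.

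Let $\PP_j$ be the law of the stopped history under $w_j$. Let $\PP_0$ be its law when ordinary points have mean $0$ and probes have mean $-3/4$. The chain rule gives
\[
\mathrm{KL}(\PP_0\|\PP_j)\le\tfrac12\bigl(\Delta^2\E_0N_j+T\Delta\beta^2\bigr).
\]
By the inequalities of Pinsker and Jensen,
\[
\frac1K\sum_j\PP_j(E_j)\le\frac1K+\frac12\sqrt{T\Delta^2/K+T\Delta\beta^2}\le\frac34 .\qedhere
\]
\end{proof}

\paragraph{The probes.} We center $\cW$ at the origin; a translation places it in the unit cube. Let $\cW$ be a ball of diameter $r\le1$. We add $d$ probes with means
\[
-\tfrac34+\sqrt{\mu d\,r^{p-2}/2}\ w^{(i)},\qquad i=1,\dots,d,
\]
and let $\cU$ be uniform on them. For $\mu\le1/(2d)$ the slope is at most $1/2$. The means thus lie in $[-1,-1/2]$ and satisfy Assumption~\ref{a:smooth}. For every $w^*\in\cW$,
\[
L(w)=\tfrac\mu2r^{p-2}\|w-w^*\|^2\ge\tfrac\mu2\|w-w^*\|^p,
\]
so Assumption~\ref{a:growth} holds. To make $\cU$ the normalized Lebesgue measure on $\cX$, one can replace each probe by a unit interval and keep the ordinary points isolated.

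\begin{proof}[Proof of the lower bound in Theorem~\ref{thm:minimax}]
The noise is standard Gaussian throughout.

\textbf{Case $M>1$.} Here $M\le M_1$ and $M\le M_2$. By \eqref{eq:rM}, $r:=r_M$ satisfies $r\le1$ and $\mu r^pM^{d/2}\sqrt T\le1$. Use the ball and the probes above. Let $m=\lceil M\rceil+3\le5M$ and $h=r/(5M\sqrt d)$. The cube $\{\|w\|_\infty\le r/(2\sqrt d)\}\subset\cW$ contains a grid $w_1,\dots,w_K$ of spacing $h$, with $K=m^d\ge\max\{4,M^d\}$.

Fix a smooth $\chi:\R\to[0,1]$ with $\chi(0)=1$ and $\chi=0$ on $[1,\infty)$. Put $\varphi(u)=\chi(\|u\|^2)$. The derivatives of $\varphi$ of each order along unit directions are bounded independently of $d$. So its Taylor remainder of order $q=\lceil s\rceil-1$ at distance $t$ is at most $C_s\min\{t^q,t^{q+1}\}\le C_st^s$. Give the ordinary point $j$ the mean
\[
f_j(w)=\Delta\,\varphi\Bigl(\frac{w-w_j}h\Bigr),\qquad\Delta=c_sh^s=c_s(5\sqrt d)^{-s}\frac{M^{d/2}}{\sqrt T}.
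\]
Since $h\le1$ and $s>1$, Assumption~\ref{a:smooth} holds with $F=C_g=H=1$ when $c_s\le1$ is small. For $s=2$ the Hessians are also bounded by $1$.

We have $f_i(w_j)=\Delta\mathbf 1\{i=j\}$. At the grid points, the probe means are within $\beta$ of $-3/4$, where $\beta^2=\mu r^p/8\le1/16$. Moreover $T\Delta^2/K\le1/25$ and $T\Delta\beta^2\le1/8$. Lemma~\ref{lem:needle} gives $\mathfrak R_T\ge T\Delta/2$, as required.

\textbf{Case $M=1$.} Let $\cW$ be the segment with endpoints $\pm e_1/(2\sqrt T)$. Let $\cX=\{+,-\}$ and $f_\pm(w)=\pm w^{(1)}$. Then $L(w)=\|w-w^*\|^2$, and all assumptions hold. The laws of the history under the two endpoints have divergence $1/2$, and hence total variation distance at most $1/2$. So under one endpoint, with probability at least $1/4$, the wrong point is queried at least $T/2$ times. On that event $R_T\ge\sqrt T/2$.
\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor:opt}]
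If $s<p$, both $M_1$ and $M_2$ grow polynomially in $T$, which gives (a). If $s=p$, then $M=M_2=\mu^{-1/(d+p)}$ for large $T$, which gives (b).

For (c), choose $M_0\ge1$ with $c_sd^{-s/2}M_0^{d/2}\ge a+1$, and take $T=\lfloor(\mu M_0^\nu)^{-2s/(s-p)}\rfloor$. For small $\mu$ we have $M_1\ge M_0$ and $M_2\ge M_0$. Thus $\mathfrak R_T\ge(a+1)\sqrt T$, and $B(\mu)\ge\sqrt T\ge c\mu^{-s/(s-p)}$.
\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:d}]
Use the ball and the probes with $r=1$. Take $K=\binom d2$ ordinary points with means $f_{ij}(w)=w^{(i)}w^{(j)}$ for $i<j$. They satisfy Assumption~\ref{a:smooth} for every $s>2$, and $|\cX|=K+d\le d^2$. Let $\Delta=\sqrt{K/(2T)}\le1/8$ and $w_{ij}=\sqrt\Delta\,(e_i+e_j)\in\cW$. With $\beta^2=\mu d\Delta/2$,
\[
T\Delta^2/K+T\Delta\beta^2=\tfrac12+\tfrac14\mu dK\le1 .
\]
Lemma~\ref{lem:needle} gives $\mathfrak R_T\ge\sqrt{KT/8}\ge d\sqrt T/5$.
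\end{proof}

\end{document}
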